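# Early Classification with Sensitivity Constraint: A Short Proof of the Corrected Optimality Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Zhao and Zheng (2024) state that a finite-horizon classifier defined by backward recursion meets any prescribed sensitivity and expected cost exactly, minimizes the false positive rate under these constraints, and is Pareto optimal. As printed, the statement is false. The cost must be attainable, ties in the recursion may have to be broken using the observations, and Pareto optimality fails once the budget exceeds what full-length performance requires. We show that these three amendments are necessary and give a short convexity proof of the amended theorem. The proof requires only that the first observation have no atoms, so the original density, continuity and positivity assumptions are dropped.

## 1 Introduction

An early classifier of a time series chooses at each step between announcing a label and paying for another observation. Qiu et al. (2024) judge such a classifier by its sensitivity, false positive rate (FPR) and expected cost. Their Theorem 2.1 is a sequential Neyman–Pearson lemma. It says that, for suitable Lagrange multipliers, an explicit rule meets the sensitivity and cost targets exactly and lies on the Pareto front.

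Their proof differentiates the value recursion and argues that two level sets in the plane of multipliers are connected and must intersect. It then verifies a saddle point, and repeats the argument for a second constrained problem in order to apply a theorem of Miettinen (1999). Qiu et al. (2026) restate the theorem and again identify the derivative formula as a key step; we have not seen the supplement containing that proof. Fauß and Zoubir (2015) use related derivative formulas for sequential tests in Markov models with continuously distributed likelihood ratios.

An older tradition works with the set of attainable performances. Dantzig and Wald (1951) obtain Neyman–Pearson multipliers from its convexity, and Kennedy (1982) applies Lagrangian methods to constrained stopping. That atomless observations make randomization unnecessary is due to Dvoretzky et al. (1951), and was extended to Markov decision processes by Feinberg and Piunovskiy (2002). The extreme point method we use for this purpose is that of Lindenstrauss (1966). For compactness and extreme points of randomized stopping times, see Edgar et al. (1982) and, closest to our use, Belomestny and Krätschmer (2016, Appendix C).

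In this note we follow that tradition and find the rule before the multipliers. One quadratic perturbation, applied at all times simultaneously, shows that the attainable performances form a compact convex subset of $\mathbb R^3$ when the first observation has no atoms. One supporting plane of this set then gives the form of the rule, strong duality, and Pareto optimality for binding budgets. No derivative formula, level set or second constrained problem is needed, and none of the results above is used as a lemma.

The printed theorem has counterexamples (Section 3), so we prove it with the amendments they force. Apart from the convention for breaking ties, our rule has all the printed properties in every instance where any rule has them.

## 2 Form and Optimality of the Classifier

Let $X_{1:T}$ be the series, $\mathcal F_t=\sigma(X_{1:t})$, and $Y\in\{0,1\}$ the label, with $p_1=\mathbb P(Y=1)=1-p_0\in(0,1)$. Deciding at time $t$ costs $C_t$, where $0\le C_1<\dots<C_T$.

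A *rule* is an adapted sequence of scores $f_{1:T}$, with no external randomization. Only signs matter, so we take $f_t\in\{1,0,-1\}$, meaning positive, wait and negative, with $f_T\neq0$. The rule stops at $\tau=\min\{t:f_t\ne0\}$ with decision $\varphi=\mathbb 1(f_\tau=1)$. Its *performance* is the triple of FPR, cost and sensitivity,

$$
(x,c,s)=\big(\mathbb E[\varphi\mid Y=0],\ \mathbb E[C_\tau],\ \mathbb E[\varphi\mid Y=1]\big). \tag{2.1}
$$

Given targets $\beta$ and $\gamma$, we consider the problems

$$
\text{minimize }(x,c)\quad\text{subject to } s\ge\beta, \tag{2.2}
$$

$$
\text{minimize }x\quad\text{subject to } c\le\gamma,\ s\ge\beta, \tag{2.3}
$$

and the *three-objective problem* of minimizing $(x,c,-s)$. A feasible rule is Pareto optimal if no feasible rule is at least as good in every objective and better in one.

For $a,b\ge0$, the Lagrangian of (2.3) is $\mathcal L(f;a,b)=x+a(c-\gamma)+b(\beta-s)$, and the dual function is $\mathcal G(a,b)=\inf_f\mathcal L(f;a,b)$. Put $\mu_t=\mathbb E[Y\mid\mathcal F_t]$ and $\eta_t=(bp_1^{-1}+p_0^{-1})\mu_t-p_0^{-1}$. Define the rewards of the three actions backward in time by

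$$
R_t(1)=\eta_t-aC_t,\quad R_t(-1)=-aC_t,\quad R_t(0)=\mathbb E[S_{t+1}\mid\mathcal F_t],\quad S_t=\max_d R_t(d), \tag{2.4}
$$

omitting the action $d=0$ at time $T$.

**Proposition 2.1.** *For every rule $f$ and all $a,b\ge0$,*

$$
\mathcal L(f;a,b)=b\beta-a\gamma-\mathbb E[S_1]+\mathbb E\Big[\sum_{t\le\tau}\big(S_t-R_t(f_t)\big)\Big]. \tag{2.5}
$$

*Hence $\mathcal G(a,b)=b\beta-a\gamma-\mathbb E[S_1]$, and $f$ minimizes $\mathcal L$ if and only if, almost surely for all $t\le\tau$,*

$$
f_t\in\arg\max_d R_t(d). \tag{2.6}
$$

When the maximizer is unique, (2.6) is the score formula of Qiu et al. (2024). At a *tie* between maximizers, their rule waits if waiting is a maximizer. Otherwise it decides negatively, a case made explicit in Qiu et al. (2026). We call this particular choice the *plug-in rule* $\tilde f(a,b)$.

Let $\alpha_\beta$ be the least FPR among rules with sensitivity at least $\beta$, that is, the FPR of the best full-length classifier. Let $\gamma_\beta$ be the least expected cost at which such a rule attains $\alpha_\beta$. Both minima exist by Proposition A.1 when $X_1$ has no atoms.

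**Theorem 2.1.** *Suppose the law of $X_1$ has no atoms. For any $\beta\in(0,1)$ and $\gamma\in[C_1,C_T]$, there exist $a,b\ge0$ and a rule $f^*$ with scores of the form (2.6) such that:*

*i) $f^*$ solves (2.3), meets both constraints with equality, and has FPR equal to $\mathcal G(a,b)$;*

*ii) if $\gamma<\gamma_\beta$, then $a,b>0$ and $f^*$ is Pareto optimal for both (2.2) and the three-objective problem.*

*The threshold is sharp. At $\gamma=\gamma_\beta$, the rule is still Pareto optimal for (2.2), and also for the three-objective problem if $\alpha_\beta>0$. For $\gamma>\gamma_\beta$, no rule satisfying i) is Pareto optimal for either problem.*

The hypotheses of Qiu et al. (2024) imply ours, since they give $X_1$ a density. All solutions of (2.3) that meet both constraints with equality have the same performance. Thus $f^*$ is Pareto optimal whenever any of them is, including in the remaining case $\gamma=\gamma_\beta$, $\alpha_\beta=0$. If ties have probability zero at $(a,b)$, then $f^*$ is the plug-in rule almost surely. The complete proof is in Appendix A.

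## 3 Examples

The examples use the classical Neyman–Pearson lemma in the following form. If $\mu_T$ has no atoms, the test $\mathbb 1(\mu_T>k)$ with sensitivity $\beta$ is the almost surely unique test with sensitivity at least $\beta$ and FPR $\alpha_\beta$. If moreover $0<\mathbb P(\mu_T>k\mid\mathcal F_{T-1})<1$ almost surely, its outcome is never known before time $T$, and so $\gamma_\beta=C_T$.

**Each amendment is necessary.** Let $T=2$ and $C_t=t/2$. Let $X_1,X_2$ be independent standard normal variables with distribution function $\Phi$. Take $\mu_2=(1+\Phi(X_i))/3$, with $i=1$ or $i=2$. In both models the $\mu_t$ are continuous and bounded away from zero, so the printed theorem claims its conclusion for all $\beta,\gamma\in(0,1)$.

1. For $\gamma<1/2$, no rule is feasible.
2. Take $i=2$ and $\gamma=3/4<\gamma_\beta=1$. The rewards at time 1 are constants for all $(a,b)$. The plug-in rule therefore has cost $1/2$ or $1$, never $\gamma$. Meeting the budget requires splitting a tie according to $X_1$.
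3. Take $i=1$ and $\gamma=3/4$. The Neyman–Pearson test is available at time 1, at cost $1/2$. It dominates every rule with cost $\gamma$ and sensitivity $\beta$, whatever the form of that rule.

**The logistic AR(1) model needs only feasibility.** In this simulation model of Qiu et al. (2024), $X$ is a Gaussian AR(1) series with positive correlation, $C_t=t/T$, and $\mu_T=\operatorname{sigmoid}(\kappa\sum_uX_u)$ with $\kappa\ne0$. The process $M_t=\mathbb E[\kappa\sum_uX_u\mid\mathcal F_t]$ has independent nondegenerate Gaussian increments, so $\gamma_\beta=1$.

Each reward is a real analytic function of $M_t$, because the sigmoid and Gaussian convolutions of bounded functions are analytic. For $a,b>0$, backward induction and dominated convergence show that action $\pm1$ is the unique maximizer as $M_t\to\pm\infty$. No two rewards therefore coincide identically, and ties have probability zero. Theorem 2.1 thus gives the printed conclusion, for the plug-in rule itself, for all $\beta\in(0,1)$ and $\gamma\in[1/T,1)$.

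## 4 Discussion

The original argument needs the performance of the plug-in rule to vary continuously with $(a,b)$. The second counterexample shows that continuity of $\mu_t$ does not ensure this. Convexity of the attainable set makes it unnecessary. The limitation of our proof is that it shows a suitable tie-breaking exists without computing it. When the performance is continuous at the dual optimum, an elementary argument suffices, which we record in Appendix B.

## A Proofs

We use two textbook facts.

- A nonempty closed bounded convex subset of a Hilbert space is weakly compact and has an extreme point (Krein–Milman).
- A finite convex function on a convex subset of $\mathbb R^n$ has a subgradient at every interior point.

*Proof of Proposition 2.1.* Conditioning on $\mathcal F_t$ on each event $\{\tau=t\}$ gives $\mathbb E[\varphi Y]=\mathbb E[\varphi\mu_\tau]$. Hence $bs-x=\mathbb E[\varphi\eta_\tau]$, and $\mathcal L=b\beta-a\gamma-\mathbb E[R_\tau(f_\tau)]$. Since $\{\tau>t\}\in\mathcal F_t$, telescoping gives

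$$
\mathbb E[S_1-S_\tau]=\mathbb E\Big[\sum_{t<\tau}(S_t-S_{t+1})\Big]=\mathbb E\Big[\sum_{t<\tau}\big(S_t-R_t(0)\big)\Big].
$$

As $f_t=0$ for $t<\tau$, this proves (2.5). The summands in (2.5) are nonnegative and vanish exactly under (2.6), which the plug-in rule satisfies. □

**Proposition A.1** (Attainable performances)**.** *If the law of $X_1$ has no atoms, the set $K\subset\mathbb R^3$ of performances of all rules is compact and convex.*

*Proof of Proposition A.1.* Number the possible outcomes of a rule so that $2t-1$ means negative at time $t$ and $2t$ means positive at time $t$. Let $\mathcal Z$ be the set of random vectors

$$
0=Z_0\le Z_1\le\dots\le Z_{2T}=1,\qquad Z_j\text{ measurable with respect to }\mathcal F_{\lceil j/2\rceil}.
$$

This is a closed bounded convex set in $L^2(\mathbb P;\mathbb R^{2T+1})$. Its $\{0,1\}$-valued elements are exactly the vectors $Z_j=\mathbb 1(\text{outcome}\le j)$ arising from rules. The performance of such a rule is given by the continuous linear map

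$$
\Lambda(Z)=\sum_{j=1}^{2T}\mathbb E[(Z_j-Z_{j-1})g_j],\qquad g_{2t-1}=(0,C_t,0),\quad g_{2t}=\Big(\frac{1-Y}{p_0},\,C_t,\,\frac{Y}{p_1}\Big).
$$

The image $\Lambda(\mathcal Z)$ is compact and convex and contains $K$. For any $k\in\Lambda(\mathcal Z)$, take an extreme point $Z$ of $\mathcal Z\cap\Lambda^{-1}(k)$. It remains to show that $Z$ is $\{0,1\}$-valued, for then $k\in K$.

Put $W_j=Z_j(1-Z_j)$ and suppose $\mathbb P(W\ne0)>0$. Since $X_1$ has no atoms, there are four disjoint events $A_1,\dots,A_4\in\mathcal F_1$, each meeting $\{W\ne0\}$ with positive probability. For $h=\sum_ih_i\mathbb 1_{A_i}$, the condition $\Lambda(hW)=0$ consists of three homogeneous linear equations in four unknowns. Choose a nonzero solution with $|h|\le1$, so that $hW\ne0$ in $L^2$.

The maps

$$
z\mapsto z\pm hz(1-z)
$$

are nondecreasing on $[0,1]$ and fix $0$ and $1$, and $h$ is known at time 1. Hence $Z+hW$ and $Z-hW$ both lie in $\mathcal Z\cap\Lambda^{-1}(k)$, contradicting extremality. □

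*Proof of Theorem 2.1.* Deciding negatively or positively at once gives $(0,C_1,0)\in K$ and $(1,C_1,1)\in K$. By Proposition A.1,

$$
v(c,s)=\min\{x:(x,c',s')\in K,\ c'\le c,\ s'\ge s\}
$$

is finite and convex on $[C_1,\infty)\times[0,1]$. It is nonincreasing in $c$ and nondecreasing in $s$. Put $\alpha=v(\gamma,\beta)$.

*The rule.* Take a point of $K$ solving (2.3), and move it toward $(0,C_1,0)$ until its sensitivity is $\beta$. Neither FPR nor cost increases, so we reach a point $(\alpha,c,\beta)\in K$ with $c\le\gamma$. Postponing the announcement of the same decision until time $T$ gives $(\alpha,C_T,\beta)\in K$. By convexity, some rule $f^*$ has performance $(\alpha,\gamma,\beta)$.

*The multipliers.* There are $a,b\ge0$ such that

$$
x+a(c-\gamma)+b(\beta-s)\ge\alpha\qquad\text{for all }(x,c,s)\in K. \tag{A.1}
$$

If $\gamma>C_1$, take a subgradient $(-a,b)$ of $v$ at $(\gamma,\beta)$ and use $x\ge v(c,s)$. The signs of $a$ and $b$ follow from the monotonicity of $v$.

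If $\gamma=C_1$, take a subgradient $b$ of $v(C_1,\cdot)$ at $\beta$, and set $a=1/(p_0(C_2-C_1))$, or $a=0$ if $T=1$. In any rule, replacing waiting at time 1 by a positive decision does not lower the sensitivity. It raises the FPR by at most $\mathbb P(\tau>1)/p_0\le a(c-C_1)$. Thus $x+a(c-C_1)\ge v(C_1,s)\ge\alpha+b(s-\beta)$, which is (A.1).

The left side of (A.1) is the Lagrangian, and $f^*$ attains equality. So $\mathcal G(a,b)=\alpha$, and by Proposition 2.1, $f^*$ satisfies (2.6) up to its stopping time. Replacing every non-maximizing score by the plug-in score makes (2.6) hold at all times and almost surely leaves $(\tau,\varphi)$ unchanged. This proves i).

*Pareto optimality.* Let $(x,c,s)\in K$ satisfy $x\le\alpha$, $c\le\gamma$ and $s\ge\beta$. Then (A.1) forces

$$
x=\alpha,\qquad a(\gamma-c)=0,\qquad b(s-\beta)=0. \tag{A.2}
$$

Inserting $(0,C_1,0)$ in (A.1) gives $b\beta\ge\alpha$, so $b>0$ whenever $\alpha>0$. Fix a point $q=(\alpha_\beta,\gamma_\beta,s_0)\in K$ with $s_0\ge\beta$.

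- If $\gamma<\gamma_\beta$, then $\alpha>\alpha_\beta\ge0$, so $b>0$. Inserting $q$ in (A.1) gives $a>0$. By (A.2), $(x,c,s)=(\alpha,\gamma,\beta)$, which proves ii).
- If $\gamma=\gamma_\beta$, then $x=\alpha=\alpha_\beta$, so $c=\gamma$ by the definition of $\gamma_\beta$. If $\alpha_\beta>0$, then also $b>0$ and $s=\beta$.
- If $\gamma>\gamma_\beta$, then $q$ dominates $(\alpha,\gamma,\beta)$ in both problems. □

## B Remarks on the Plug-in Rule

This appendix is not needed for Theorem 2.1. It shows that the continuity on which the original argument relies, if granted at a single point, gives the printed conclusion from Proposition 2.1 alone. As in Fauß and Zoubir (2015), the multipliers come from maximizing the dual function.

Let $\beta\in(0,1)$ and $C_1<\gamma<C_T$. The function $\mathcal G$ is continuous, being an infimum of affine functions with bounded coefficients. Deciding positively at once shows that $\mathcal G(a,b)\le1-a(\gamma-C_1)-b(1-\beta)$. So $\mathcal G$ attains its maximum over $[0,\infty)^2$ at some $(a,b)$.

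*Assume that the performance $(x,c,s)$ of the plug-in rule is continuous at this point.* By bounded convergence, this holds if ties have probability zero there. Write $(x',c',s')$ for the performance at $(a',b')$. The inequalities

$$
\mathcal L(\tilde f(a',b');a',b')=\mathcal G(a',b')\le\mathcal G(a,b)\le\mathcal L(\tilde f(a',b');a,b)
$$

give $(a'-a)(c'-\gamma)+(b'-b)(\beta-s')\le0$. Approaching $(a,b)$ from above, one coordinate at a time, yields $c\le\gamma$ and $s\ge\beta$.

If $a=0$, Jensen's inequality gives $R_t(0)\ge\max(\eta_t,0)$, so the rule waits until $T$ and $c=C_T>\gamma$. If $b=0$, then $\eta_t\le0$ and $s=0<\beta$. Hence $a,b>0$, and approaching from below yields $c=\gamma$ and $s=\beta$.

Since the plug-in rule minimizes $\mathcal L$, inequality (A.1) holds with its FPR in place of $\alpha$. The rule therefore solves (2.3), and by (A.2) it is Pareto optimal for both problems.

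## References

Belomestny, D. and V. Krätschmer (2016). Optimal stopping under model uncertainty: Randomized stopping times approach. *The Annals of Applied Probability 26*(2). arXiv:1405.2240.

Dantzig, G. B. and A. Wald (1951). On the fundamental lemma of Neyman and Pearson. *The Annals of Mathematical Statistics 22*(1), 87–93.

Dvoretzky, A., A. Wald, and J. Wolfowitz (1951). Elimination of randomization in certain statistical decision procedures and zero-sum two-person games. *The Annals of Mathematical Statistics 22*(1), 1–21.

Edgar, G. A., A. Millet, and L. Sucheston (1982). On compactness and optimality of stopping times. In *Martingale Theory in Harmonic Analysis and Banach Spaces*, Lecture Notes in Mathematics. Springer.

Fauß, M. and A. M. Zoubir (2015). A linear programming approach to sequential hypothesis testing. *Sequential Analysis 34*(2). arXiv:1501.05870.

Feinberg, E. A. and A. B. Piunovskiy (2002). Nonatomic total rewards Markov decision processes with multiple criteria. *Journal of Mathematical Analysis and Applications 273*(1), 93–111.

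Kennedy, D. P. (1982). On a constrained optimal stopping problem. *Journal of Applied Probability 19*, 631–641.

Lindenstrauss, J. (1966). A short proof of Liapounoff's convexity theorem. *Journal of Mathematics and Mechanics 15*, 971–972.

Miettinen, K. (1999). *Nonlinear Multiobjective Optimization*. Kluwer Academic Publishers.

Qiu, J., Y.-Q. Zhao, and Y. Zheng (2024). Optimizing detection time and specificity: Early classification of time series with sensitivity constraint. *NeurIPS Workshop on Bayesian Decision-making and Uncertainty*.

Qiu, J., Y. Zheng, and Y.-Q. Zhao (2026). Primal–dual alternating neural learning for timely classification with performance guarantees. arXiv:2608.23480.
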